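\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\ge{\geqslant}
\def\le{\leqslant}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}

\begin{document}
\begin{center}
{\bf ON A METHOD FOR MINIMIZING A NONSMOOTH CONVEX FUNCTION
BY COMPARISONS ALONG COORDINATE LINES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Convex problems of small dimension $d$ are usually solved by geometric methods. The center of gravity method reaches accuracy $\eps$ with $O(d\log(1/\eps))$ first-order queries \cite{NY}, and Protasov's method does so with $O(d^2\log(d+1)\log(1/\eps))$ function values \cite{Pr}. Neither requires smoothness. Cutting planes can also be built from comparisons of values \cite{ZL,RM}, provided that points may be compared along arbitrary directions.

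Much less information is available when only one variable may be changed in each comparison. Coordinate descent works in this setting for smooth functions \cite{JNR,LGK}. For a nonsmooth function, however, a point can be optimal in each variable separately and still be far from a solution \cite{Wa}.

Yu.\,E.~Nesterov's method on a square also uses only coordinate information. It minimizes the function along a midline and discards one half of the current region according to the sign of a partial derivative. Pasechnyuk and Stonyakin \cite[Theorem~1]{PS} considered a convex $L$-Lipschitz function with $M$-Lipschitz gradient on a square with side $R$. They proved that after
\begin{equation}\label{n}
n=\Bigl\lceil\log_2\frac{2\sqrt2\,LR}{\eps}\Bigr\rceil
\end{equation}
iterations every point of the remaining square solves the problem with accuracy $\eps$. The one-dimensional searches take $O(\log^2(1/\eps))$ comparisons in total. They asked whether the theorem extends to nonsmooth functions, and showed by an example that for the method as stated it does not.

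Subsequent work retains smoothness or replaces it by another structural assumption. The extension to a hypercube in \cite{Al} assumes a Lipschitz gradient. Chervonenkis, Krasnov, Gasnikov and Lobanov \cite{CKGL}, whose setting is the closest to ours, replace the derivative by a second, perpendicular search. They also need a Lipschitz gradient. For comparisons with error $\Delta$ they assume in addition $\mu$-strong convexity, and reach an accuracy of order $MR\sqrt{\Delta\log(LR/\Delta)/\mu}$. The comparison rule of \cite{AGZG} admits nonsmooth functions whose parallel coordinate sections all attain their minimum at the same value of the variable.

The main result of this paper (Theorem 1) removes smoothness from the theorem of \cite{PS}. We keep Nesterov's halving scheme and the number of iterations \eqref{n}, and change only the rule that selects a half. The new rule uses no derivatives, compares points only along coordinate lines, and works for \emph{every} convex Lipschitz function. It takes $O(\log^2(1/\eps))$ comparisons, and an error $\Delta$ in them costs $O(\sqrt{LR\Delta})$ in accuracy. Both estimates are optimal up to constants for coordinate comparisons (Theorems 2 and 3). In particular, the extra logarithm relative to \cite{NY,Pr} is forced by the weaker information, even for smooth functions. We then remove smoothness in higher dimensions. For two blocks of variables the number of comparisons is polynomial in $d$ and $\log(1/\eps)$ (Theorem 4). On a cube, single-coordinate comparisons determine a solution with accuracy $O(d\sqrt{LR\Delta})$, although here we do not obtain a fast method (Theorem 5).

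All norms are Euclidean. An \emph{$\eps$-solution} is a point $x$ with $f(x)-\min f\le\eps$.

\section{Description of the method}

Let $f$ be defined on a square $\Pi\subset\R^2$ with sides of length $R$ parallel to the axes, and let
\begin{equation}\label{lip}
|f(p)-f(q)|\le L\|p-q\|\qquad\forall p,q\in\Pi .
\end{equation}
Two points form a \emph{coordinate pair} if they differ in at most one coordinate. For such a pair we may ask whether $p$ is better than $q$. The answer ``yes'' guarantees $f(p)\le f(q)+\Delta$, and ``no'' guarantees $f(q)\le f(p)+\Delta$. Here $\Delta\ge0$ is known, and the answers are otherwise arbitrary. Thus ``yes'' is \emph{forced} when $f(p)<f(q)-\Delta$.

Fix an accuracy in the argument $\delta\in(0,R/2]$ and put
\[
k=\lceil\log_2(R/\delta)\rceil,\qquad \tau=\Delta+2L\delta .
\]

An \emph{auxiliary one-dimensional problem} is given by coordinate pairs $p(s),q(s)$, $s\in[0,l]$, where $0<l\le R$ and both points move with speed at most $1$. We bisect $[0,l]$ $k$ times. At each midpoint $s$ we ask whether $p(s)$ is better than $q(s)$, and keep the right half after ``yes'' and the left half after ``no''. The result is $l$ if all answers were ``yes'', and the left end of the last interval otherwise. That interval has length at most $\delta$, so the result $s$ satisfies
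\begin{equation}\label{aux}
s>0\ \Rightarrow\ f(p(s))\le f(q(s))+\tau,\qquad
s<l\ \Rightarrow\ f(p(s))\ge f(q(s))-\tau .
\end{equation}
Until the first ``yes'' the midpoints are $l/2,l/4,\dots$. Hence
\begin{equation}\label{dyad}
\text{if ``yes'' is forced at $l2^{-j}$ for some $1\le j\le k$, then } s\ge l2^{-j}.
\end{equation}

As in Nesterov's method, an iteration consists of two cuts. The first halves the current square, and the second halves the remaining rectangle into two squares. To describe a cut, choose coordinates in which the current region is $P=[-w,w]\times[0,H]$ and the dividing segment is $\{0\}\times[0,H]$. In both cuts $w\le H$. Let $e_1,e_2$ be the basis vectors, and put
\[
\eta=2\sqrt{\tau H/L},\qquad \kappa=H/\eta .
\]
If $\eta\ge H$, keep either half. Otherwise proceed as follows.

1. Solve the auxiliary problem with $p(s)=(0,s+\eta)$, $q(s)=(0,s)$ and $l=H-\eta$. Denote the result by $y_0$, and put $b=(0,y_0)$, $a=(0,y_0+\eta)$.

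2. Make four \emph{probes}, one for each $c\in\{a,b\}$ and each side $\sigma=\pm1$. A probe solves the auxiliary problem with $p(s)=c+\sigma se_1$, $q(s)=c$ and $l=w$. With $h$ denoting the result, put
\[
p=c+\sigma he_1,\qquad
p'=\begin{cases}p+\eta e_2,&c=a,\\ p-\eta e_2,&c=b.\end{cases}
\]
The probe is \emph{successful} if $p'\in P$ and one more comparison declares $p'$ better than $p$. Its \emph{score} is $2\kappa h$ if it is successful, and $h$ otherwise.

3. Keep the half on the side of a probe with the highest score.

Thus we find a short chord of a level set and try to continue it by a staircase along which $f$ does not increase. The use of a search perpendicular to the dividing segment comes from \cite{CKGL}. The searches there look for minimizers, whereas ours look for points of equal value. Remark~2 shows why minimizers are not enough.

\section{Justification of the convergence rate estimate}

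We shall show that if a substantially better point lies at distance $\xi$ from the dividing line, then some score on its side is at least $\xi$, while both scores on the other side are smaller.

\begin{theorem}
Let $f:\Pi\to\R$ be convex and satisfy \eqref{lip}. After $n$ iterations and at most $2n(5k+4)$ comparisons of coordinate pairs, the method gives a square $K_n$ such that
\begin{equation}\label{main}
f(x)-\min_\Pi f\le\frac{\sqrt2\,LR}{2^n}+50\sqrt{LR(\Delta+2L\delta)}
\qquad\forall x\in K_n .
\end{equation}
In particular, let $0<\eps\le LR$, let $n$ be given by \eqref{n}, and let
\[
\delta=\frac{\eps^2}{4\cdot10^4L^2R},\qquad
\Delta\le\frac{\eps^2}{2\cdot10^4LR}.
\]
Then every point of $K_n$ is an $\eps$-solution, and the number of comparisons is $O(\log^2(2LR/\eps))$.
\end{theorem}

\begin{proof}
Consider one cut, and let $Q$ be the half that is kept. In items 1--4 we prove that
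\begin{equation}\label{loss}
\min_Qf-\min_Pf\le2L\eta+9\kappa\tau=8.5\sqrt{LH\tau}.
\end{equation}
If $\eta\ge H$, the left side is at most $Lw\le L\eta$. So let $\kappa>1$.

\begin{enumerate}
\item On $P'=[-w,w]\times[0,H-\eta]$ define the convex function
\[
G(x,y)=\max\{f(x,y),\,f(x,y+\eta)\}.
\]
Let $z=(\xi,y_*)$ minimize $G$, and put $t=G(b)$, $\gamma=t-G(z)$. A minimizer of $f$ on $P$ lies on a vertical segment of length $\eta$ in $P$, so $G(z)\le\min_Pf+L\eta$. It therefore suffices to find a point of $Q$ at which $f\le G(z)+L\eta+9\kappa\tau$.

The point $b$ will do if $\gamma\le L\eta+9\kappa\tau$. The point $(0,y_*)$ will do if $|\xi|\le2\kappa\delta$, because then $L|\xi|\le\kappa\tau$. By the symmetry of the two sides we may now assume
\begin{equation}\label{big}
\gamma>L\eta+9\kappa\tau,\qquad \xi>2\kappa\delta .
\end{equation}
We show that in this case the right half, which contains $z$, is kept.

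\item By \eqref{aux}, $f(a)\ge t-\tau$ if $y_0<H-\eta$, and $f(b)\ge t-\tau$ if $y_0>0$. For $y_0<y\le H-\eta$, convexity gives
\[
f(0,y+\eta)\ge f(a)+\frac{y-y_0}{\eta}\bigl(f(a)-f(b)\bigr)
\ge t-\tau-\tau\frac{y-y_0}{\eta}.
\]
For $y<y_0$ the value $f(0,y)$ is estimated in the same way. Hence
\begin{equation}\label{line}
G(0,y)\ge t-\tau\Bigl(1+\frac{|y-y_0|}{\eta}\Bigr),\qquad 0\le y\le H-\eta .
\end{equation}

\item \emph{Some probe to the right has score at least $\xi$.}
By item 2, either $y_*\ge y_0$ and $f(a)\ge t-\tau$, or $y_*\le y_0$ and $f(b)\ge t-\tau$. (When $y_*=y_0$, take the end with value $t$.) These cases are mirror images. We treat the first, using the probe from $a$.

Put $D=y_*-y_0\in[0,H]$. For $\lambda\in[0,1]$, convexity of $G$ and $f$ gives
\begin{equation}\label{seg}
f\le t-\lambda\gamma\quad\text{on}\quad
S_\lambda=\{\lambda\xi\}\times[y_0+\lambda D,\ y_0+\eta+\lambda D]\subset P .
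\end{equation}
The point $a+\lambda\xi e_1$ lies in $S_\lambda$ exactly when $\lambda D\le\eta$. So for $\lambda\in[\frac1{2\kappa},\frac1\kappa]$ we get from \eqref{big}
\[
f(a+\lambda\xi e_1)\le t-\frac{\gamma}{2\kappa}<t-2\tau\le f(a)-\Delta .
\]
Thus ``yes'' is forced on $[\frac\xi{2\kappa},\frac\xi\kappa]$. This interval lies in $(\delta,w)$, so it contains a point $w2^{-j}$ with $1\le j\le k$. By \eqref{dyad}, $h\ge\xi/(2\kappa)$.

If $h\ge\xi$, the claim holds. Otherwise take $\lambda=h/\xi\in[\frac1{2\kappa},1)$. Since $h<w$, \eqref{aux} gives $f(p)\ge t-2\tau>t-\lambda\gamma$. Therefore $p\notin S_\lambda$, that is, $\lambda D>\eta$. Let $q$ be the upper end of $S_\lambda$. Then
\[
p'=(1-\mu)p+\mu q\in P,\qquad
\mu=\frac{\eta}{\lambda D}\in\Bigl[\frac1{\lambda\kappa},1\Bigr),
\]
and by \eqref{seg}
\[
f(p')-f(p)\le\mu(2\tau-\lambda\gamma)\le2\tau-\gamma/\kappa<-\Delta .
\]
The probe is successful, and its score is $2\kappa h\ge\xi$.

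\item \emph{Both probes to the left have scores below $\xi$.}
Suppose that $h>0$, $(-h,y')\in P'$, $|y'-y_0|\le\eta$ and $G(-h,y')\le t+E$. For $\lambda=h/(h+\xi)$, the point $(1-\lambda)(-h,y')+\lambda z$ has the form $(0,y)$, with $|y-y_0|/\eta\le1-\lambda+\lambda(\kappa-1)$. By \eqref{line} and convexity,
\[
t-\tau\bigl(2(1-\lambda)+\lambda\kappa\bigr)\le G(0,y)\le t+(1-\lambda)E-\lambda\gamma ,
\]
whence
\begin{equation}\label{gam}
\gamma\le(E+2\tau)\,\xi/h+\kappa\tau .
\end{equation}

Now let a probe to the left have score at least $\xi$. Then $h>0$, and $f(p)\le t+\tau$ by \eqref{aux}.

If the probe is successful, then $\xi/h\le2\kappa$ and $f(p')\le t+2\tau$. We apply \eqref{gam} to the lower of the points $p,p'$ with $E=2\tau$, and get $\gamma\le9\kappa\tau$.

If it is not successful, then $\xi/h\le1$. We apply \eqref{gam} with $y'=y_0$ and $E=\tau+L\eta$, and get $\gamma\le L\eta+4\kappa\tau$.

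Both conclusions contradict \eqref{big}. This proves \eqref{loss}.

\item On iteration $i=0,1,\dots$ the dividing segments have lengths $R2^{-i}$ and $R2^{-i-1}$. Summing \eqref{loss}, we obtain
\[
\min_{K_n}f-\min_\Pi f\le8.5\,\frac{1+2^{-1/2}}{1-2^{-1/2}}\sqrt{LR\tau}\le50\sqrt{LR\tau}.
\]
The diagonal of $K_n$ has length $\sqrt2R/2^n$, which gives \eqref{main}. Each cut takes five auxiliary problems and at most four further comparisons. For the stated parameters each term of \eqref{main} is at most $\eps/2$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
In \cite{PS} a cut takes one auxiliary problem, solved with accuracy of order $\eps/(MR)$. Here it takes five, and $L^2/\eps$ stands in place of $M$. If $\Delta=0$, then $\eta=2\sqrt{2\delta H}$, so for given $n$ and $\delta$ the method uses no constants of the function.
\end{remark}

\begin{example}
The original method can fail for $f=|x_1-x_2|+0.9x_1$ on $[0,1]^2$ at the cut $x_2=1/2$ \cite[Example~2]{PS}. For illustration, let $\eta$ be small and let the auxiliary problems be solved exactly. The ends of the chord are $x_1=1/2-0.95\eta$ and $x_1=1/2+0.05\eta$. The downward probe from the first end has $h=1.9\eta$ and is successful. The upward probe from the second end has $h=0.1\eta$ and is not. The other two scores are zero. So the lower half, which contains the minimizer $(0,0)$, is kept.
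\end{example}

\section{On the optimality of the estimates}

The examples in this section are built on $[-1/2,1/2]^2$ and then rescaled. We use the variables $u=x_1+x_2$ and $v=x_1-x_2$. The square becomes $\{|u|+|v|\le1\}$, and every coordinate pair satisfies $|u_p-u_q|=|v_p-v_q|\le1$.

\subsection{Dependence on the error of the comparisons}

\begin{theorem}
Let $0<\Delta<LR$. For any method, possibly randomized, that makes any number of comparisons of coordinate pairs, there are a convex function satisfying \eqref{lip} and admissible answers for which the expected error is at least $\frac14\sqrt{LR\Delta}$.
\end{theorem}

\begin{proof}
For $\theta=\sqrt{\Delta/(LR)}$ consider the convex $4$-Lipschitz functions
\[
g_\pm=|v|+\max\{\pm\theta u,\ |v|-\theta\}.
\]
Let $p,q$ be a coordinate pair with $|v_p|\le|v_q|$. If the maximum at $p$ is attained by the second term, then $g_\pm(p)\le g_\pm(q)$. Otherwise $|v_p|\le2\theta$, and
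\[
g_\pm(p)-g_\pm(q)\le|v_p|-|v_q|+\theta(|v_p|+|v_q|)\le2\theta|v_p|\le4\theta^2 .
\]
So answering according to $|v|$ is admissible, with error $\Delta$, for both functions $\frac14LR\,g_\pm(x/R)$. Since $\min g_\pm=-\theta$ and $g_++g_-\ge0$, the average of the two errors at any point is at least $LR\theta/4$.
\end{proof}

\begin{remark}
On every coordinate segment, $g_+$ and $g_-$ have the same unique minimizer, the point with the least $|v|$. Both have a subgradient with signs $(+,-)$ where $v\ge0$, and one with signs $(-,+)$ where $v<0$. Hence no rule based only on such minimizers and on the signs of an arbitrary subgradient can converge for all nonsmooth convex functions.
\end{remark}

\subsection{The number of comparisons}

The next bound holds already for the class of functions in \cite{PS}, and it allows both kinds of queries used there.

\begin{theorem}
There is an absolute constant $c>0$ with the following property. Let $V=\min\{LR,MR^2\}$ and $0<\eps\le cV$. Suppose that a randomized method makes at most $N$ queries, each returning either the exact sign of $f(p)-f(q)$ for a coordinate pair or the sign of a partial derivative at a point. Suppose that it finds an $\eps$-solution with probability at least $1/2$ for every convex $L$-Lipschitz function on $\Pi$ with $M$-Lipschitz gradient. Then $N\ge c\log_2^2(V/\eps)$.
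\end{theorem}

We put a standard one-dimensional family with nested intervals (cf.~\cite{NY}) at the bottom of a narrow valley, which has to be located anew at each place. This follows the idea of the lower bound for Tarski fixed points in \cite{EPRY}.

\begin{proof}
\begin{enumerate}
\item \emph{The one-dimensional family.} Fix $W\in C^\infty(\R)$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Fix $\alpha\in(0,1/6]$ so small that $|W|,|W'|,|W''|\le1/(2\alpha)$ and the function $B(s)=-4\alpha sW(s)$ satisfies $|B''|\le1$. Let $n$ be a large integer, let $\rho=\alpha^n$, and let $\omega$ be uniform on $\{\pm1\}^n$. Put
\[
c_0=0,\qquad c_{j+1}=c_j+2\omega_{j+1}\alpha^{j+1},\qquad I_j=[c_j-\alpha^j,c_j+\alpha^j],
\]
\[
\psi(u)=u^2+\sum_{j=0}^{n-1}\omega_{j+1}\alpha^{2j}B\Bigl(\frac{u-c_j}{\alpha^j}\Bigr).
\]
The two possible intervals $I_{j+1}$ lie in the middle half of $I_j$, at distance at least $2\rho$ from each other. The $j$th term is supported in $I_j$ and affine on its middle half. Hence $1\le\psi''\le3$. Completing the square successively gives $\psi=(u-c_n)^2+\mathrm{const}$ on $I_n$, so $c_n$ minimizes $\psi$. Since $\psi$ is convex and equals $u^2$ outside $(-1,1)$, on $[-1,1]$ we have $|\psi'|\le2$ and $2|u|-1\le\psi\le1$. In particular, $|\psi-u^2|\le1$.

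\item \emph{The valley.} Let $Z_i$, $i\in\mathbb Z$, be uniform on $[0,1]$ and independent of each other and of $\omega$. Put
\[
m(u)=\alpha\rho^2\sum_iZ_iW(u/\rho-i),\qquad \theta=\frac{\alpha\rho^2}{80\cdot2^n},
\]
\[
s=v/\theta-m(u),\qquad T=\sqrt{1+s^2}.
\]
Then $|m|,|m'|,|m''|\le1$. Fix a smooth convex function $\chi$ with $\chi(t)=\max\{t,0\}$ for $|t|\ge1$, and define
\[
g=\Phi(T,u)=T+\psi(u)+\chi\bigl(T+u^2-\psi(u)-3\bigr).
\]
The identity $T=\max_{|\lambda|\le1}(\lambda s+\sqrt{1-\lambda^2})$ shows that $A_1=T+\psi$ and $A_2=2T+u^2-3$ are convex in $(u,v)$. The expression $A_1+\chi(A_2-A_1)$ is convex and nondecreasing in $(A_1,A_2)$, so $g$ is convex. For $|u|\le1$,
\begin{equation}\label{Phi}
\Phi_T\ge1,\qquad|\Phi_u|\le2,\qquad \Phi=2T+u^2-3\ \text{ if }T\ge5 .
\end{equation}
Also $g\ge1+\psi$, with equality when $s=0$, and the point $u=c_n$, $s=0$ lies in the square. So every $\rho^2/2$-solution for $g$ has $u\in I_n$.

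\item \emph{Informative queries.} Regard a derivative query at $p$ as a pair with $q=p$. Put $h=|u_p-u_q|$, and call the query a \emph{hit} if
\[
h\le20\theta,\qquad\Bigl|m(u_p)-\frac{v_p+v_q}{2\theta}\Bigr|\le40\theta .
\]
We claim that for fixed $Z$ only the answers to hits can depend on $\omega$.

Let the answer to a comparison depend on $\omega$. Then $h>0$, and \eqref{Phi} gives $\min\{T_p,T_q\}<5$ and $|T_p-T_q|\le2h\le2$. So $|v_p|,|v_q|\le8\theta$ and $h\le16\theta$. Moreover,
\[
|s_p-s_q|\ge\frac h\theta-h\ge\frac h{2\theta},\qquad
|s_p^2-s_q^2|=|T_p^2-T_q^2|\le24h .
\]
Thus $|s_p+s_q|\le48\theta$. Since $|m(u_p)-m(u_q)|\le16\theta$, the query is a hit.

A partial derivative equals $\Phi_T\,(s/T)\,\partial s+\Phi_u$, where $|\partial s|\ge1/(2\theta)$. It does not depend on $\omega$ if $T\ge5$. If $T<5$ and $|s|>40\theta$, it has the sign of $s\,\partial s$. The claim follows.

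\item \emph{Few places are hit.} Fix a deterministic method with $N\le n^2/100$, and let $r=\lfloor n/32\rfloor$. The \emph{index} of a query is the integer $i$ nearest to $u_p/\rho$, with ties rounded up. The value $m(u_p)$ equals $\alpha\rho^2Z_i$ plus a function of $Z_{i-1},Z_{i+1}$.

Take $r$ fixed queries with distinct indices of the same parity, and condition on the $Z_i$ of the other parity. Each hit confines its own $Z_i$ to an interval of length $2^{-n}$. So all $r$ queries are hits with probability at most $2^{-nr}$. The decision tree has at most $3^N$ paths, each with at most $2^N$ subsets of queries. Hence the method makes hits with $2r$ distinct indices with probability at most $6^N2^{-nr}$, which tends to $0$ as $n\to\infty$.

\item \emph{Each place reveals few signs.} Fix $Z$ and simulate the method, revealing $\omega_1,\omega_2,\dots$ only as follows. Suppose that a hit has a new index $i$. Any hit with this index has $u_p,u_q\in E_i=[(i-\frac34)\rho,(i+\frac34)\rho]$. While the number $j$ of revealed signs is less than $n$ and $I_j$ meets $E_i$, reveal $\omega_{j+1}$. After that $\psi$ is known near $E_i$, so all hits with index $i$ can be answered.

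The interval $E_i$ meets at most one of the two possible $I_{j+1}$. Each revealed sign therefore ends the loop with probability at least $1/2$, and a loop reveals at most two signs in expectation. Abort the simulation if hits with $2r$ distinct indices occur. The expected number of revealed signs is at most $4r\le n/8$, so it exceeds $n/2$ with probability at most $1/4$.

If the simulation finishes with at most $n/2$ signs revealed, the other signs are still uniform. The $2^n$ possible intervals $I_n$ are disjoint, so the output then has $u\in I_n$ with probability at most $2^{-n/2}$. Altogether, for large $n$ the probability of a $\rho^2/2$-solution is at most
\[
6^N2^{-nr}+1/4+2^{-n/2}<1/2 .
\]
By averaging, the same bound holds for randomized methods.

\item \emph{Scaling.} The gradient and Hessian of $g$ have norms at most $C\theta^{-2}$ on the square, with $C$ absolute. So $f(x)=C^{-1}\theta^2Vg(x/R)$ belongs to the class in the theorem. The accuracy $\rho^2/2$ becomes $\theta^2\rho^2V/(2C)\ge2^{-C'n}V$, with $C'$ absolute. It remains to take $n=\lfloor\log_2(V/\eps)/C'\rfloor$.\qedhere
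\end{enumerate}
\end{proof}

\section{On applying the method to problems with two blocks of variables}

\subsection{Statement of the problem}

Let $X\subset\R^{d_1}$ and $Y\subset\R^{d_2}$ be cubes with side $R$, and let $d=d_1+d_2$. Consider the problem
\[
f(x,y)\to\min,\qquad x\in X,\ y\in Y,
\]
with $f$ convex and $L$-Lipschitz. Two points may be compared, with error $\Delta$, only if they have the same $x$ or the same $y$. Such comparisons suffice for alternating minimization, which can stop at a nonoptimal point.

\begin{theorem}
There is an absolute constant $C$ such that, whenever $0<\eps\le LR/2$ and $\Delta\le LR\,(\eps/(dLR))^C$, a deterministic method finds an $\eps$-solution with at most $(d\log_2(LR/\eps))^C$ such comparisons.
\end{theorem}

\subsection{Reduction to problems on a square}

Theorem 1 lets us minimize $f$ on a product of two segments. The next lemma passes from segments to a cube. It adapts the pyramid construction for derivative-free cutting planes \cite[Chapter~9]{NY}, \cite{Pr}.

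\begin{lemma}
Let $\varphi$ be convex on a cube $Y\subset\R^m$, with Lipschitz constant at most $1/\operatorname{diam}Y$, and let $0<\nu\le1/2$. Suppose that a procedure returns a $\zeta$-solution for $\varphi$ on any given segment in $Y$, where $\zeta=(\nu/m)^{C_0}$ and $C_0$ is a sufficiently large absolute constant. Then a $3\nu$-solution on $Y$ can be found with a number of calls polynomial in $m$ and $\log(1/\nu)$.
\end{lemma}

\begin{proof}
For $m=1$ one call suffices, so let $m\ge2$. We use the shallow-cut lemma \cite[Section~3.3]{GLS}: for a unit vector $e$, the set $\{z:\|z\|\le1,\ \langle z,e\rangle\le\frac1{2m}\}$ lies in an explicitly given ellipsoid whose volume is at most $\exp(-c_0/m)$ times that of the unit ball, with $c_0>0$ absolute. Put
\[
r=\frac1{4m},\qquad\alpha=\frac1{4m^2},\qquad\sigma=\frac{\nu}{16m^3}.
\]
\begin{enumerate}
\item Start with the ball circumscribed about $Y$. At each step use affine coordinates in which the current ellipsoid $E$ is the unit ball. If the concentric ball of radius $r$ is not contained in $Y$, a facet of $Y$ gives a shallow cut that removes no point of $Y$. Otherwise $\varphi$ is $2m$-Lipschitz in these coordinates. In that case we run the following walk from each of the $2m$ points on the axes at distance $r$ from the origin, until a cut is found.

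\item Let $p$ be the current point. The walk ends if $\|p\|\le\sigma$. Otherwise complete $e=p/\|p\|$ to an orthonormal basis $e,e_2,\dots,e_m$, and take the points
\[
q=p-\|p\|(\alpha^2e\pm\alpha e_j),\qquad j=2,\dots,m .
\]
They satisfy $\|q\|^2\le(1-\alpha^2/2)\|p\|^2$. On $[p,q]$ the procedure returns a point $o_q=p+s_q(q-p)$. If some $s_q\le\sqrt\zeta$, then $\varphi(q)\ge\varphi(o_q)-\zeta\ge\varphi(p)-2\sqrt\zeta$, and we move to this $q$.

Suppose that all $s_q>\sqrt\zeta$. Let $z\in E\cap Y$ with $\langle z,e\rangle\ge2r$. Then $z-p=te+\sum t_je_j$ with $\alpha\sum|t_j|\le r\le t\le1$. Hence $z-p=\sum\lambda_q(p-q)$, where $\lambda_q\ge0$ and $\sum\lambda_q=t/(\alpha^2\|p\|)$. Equivalently, $z-p=\sum(\lambda_q/s_q)(p-o_q)$. Since $\varphi(o_q)\le\varphi(p)+\zeta$, convexity gives
\[
\varphi(p)\le\varphi(z)+\zeta\sum\frac{\lambda_q}{s_q}
\le\varphi(z)+\frac{\sqrt\zeta}{\alpha^2\sigma}\le\varphi(z)+\nu .
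\]
We record $p$, make the shallow cut with normal $e$, and go to the next step.

\item A walk has at most $J=\lceil4\alpha^{-2}\ln(1/\sigma)\rceil$ moves. If no walk gives a cut, then $\varphi\le\varphi(0)+\beta$ at all starting points, where $\beta=2J\sqrt\zeta+2m\sigma$. For $z\in E\cap Y$, the point $-\alpha z$ lies in their convex hull. Therefore $\varphi(0)\le\varphi(z)+\beta/\alpha\le\varphi(z)+\nu$. We record the center and stop.

\item Let $y_*$ minimize $\varphi$. The set $Y_\nu=y_*+\nu(Y-y_*)$ consists of $\nu$-solutions. After $O(m^2\log(m/\nu))$ cuts the ellipsoid has smaller volume than $Y_\nu$, and we stop then at the latest. Either a cut in item 2 has removed a point of $Y_\nu$, or $Y_\nu\subset E$ at the stop in item 3. In both cases some recorded point is a $2\nu$-solution.

Finally, go through the recorded points in order. Each time, call the procedure on the segment joining the next point to the previous result. Each call loses at most $\zeta$ against the better end, so the total loss is at most $\nu$.\qedhere
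\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem 4]
Rescale $f$, $\eps$ and $\Delta$ so that $LR\sqrt d=1$. Put $\nu=\eps/4$, $\zeta_1=(\nu/d)^{C_0}$ and $\zeta_2=(\zeta_1/(4d))^{C_0}$.

For segments $I\subset X$ and $J\subset Y$, possibly degenerate, parametrize $I\times J$ by the unit square. This gives a convex $1$-Lipschitz function for which coordinate pairs may be compared. Theorem 1 yields a $\zeta_2$-solution on $I\times J$, provided that $\Delta\le\zeta_2^2/(2\cdot10^4)$. Its second component is a $\zeta_2$-solution on $J$ for the convex $L$-Lipschitz function $\varphi_I(y)=\min_{x\in I}f(x,y)$.

By Lemma 1 we can therefore find a $\frac34\zeta_1$-solution $y_I$ for $\varphi_I$ on $Y$. One more use of Theorem 1, on $I\times\{y_I\}$, gives a $\zeta_1$-solution $(x_I,y_I)$ for $f$ on $I\times Y$. In particular, $x_I$ is a $\zeta_1$-solution on $I$ for $\varphi(x)=\min_{y\in Y}f(x,y)$.

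Lemma 1 now gives a $3\nu$-solution $\hat x$ for $\varphi$ on $X$. For $I=\{\hat x\}$, the point $(x_I,y_I)$ has error at most $3\nu+\zeta_1\le\eps$. The numbers of calls at all three levels are polynomial in $d$ and $\log(1/\eps)$, and $\zeta_2$ is bounded below by a fixed power of $\eps/d$.
\end{proof}

\section{Single-coordinate comparisons on a cube}

With three or more separate variables the preceding construction no longer applies. Nevertheless, comparisons of coordinate pairs still determine a solution.

\begin{theorem}
Let $f$ be convex and $L$-Lipschitz on $Q=[0,R]^d$. Compare, with error $\Delta$, all coordinate pairs of the grid $\frac RN\{0,\dots,N\}^d$. From the answers alone one can choose a point $x$ with
\[
f(x)-\min_Qf\le6d\sqrt{LR\tau},\qquad\text{where now }\ \tau=\Delta+\frac{LR\sqrt d}{N}.
\]
\end{theorem}

The proof extends the usual bound $d/\beta$ on the mean error under a density proportional to $e^{-\beta f}$ (cf.~\cite{KV}) to several functions at once.

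\begin{proof}
We may assume $\tau\le LR/4$, since otherwise any point will do.
\begin{enumerate}
\item Consider all convex $L$-Lipschitz functions consistent with the answers. Their sets of $6d\sqrt{LR\tau}$-solutions are compact and convex, and we need a point common to all of them. By Helly's theorem it suffices to treat $d+1$ functions $f_0,\dots,f_d$. Subtract constants so that $\min f_j=f_j(z_j)=0$. We must bound $\Lambda=\min_Q\max_jf_j$.

Rounding to the grid shows that for every coordinate pair $p,q\in Q$,
\begin{equation}\label{co}
f_j(p)\le f_j(q)+\tau\ \ \forall j\qquad\text{or}\qquad f_j(q)\le f_j(p)+\tau\ \ \forall j .
\end{equation}

\item Put $\beta=(LR\tau)^{-1/2}$, $F_j=e^{\beta f_j}$ and $S=\sum_jF_j$. Convexity of $f_j$ and Jensen's inequality give, almost everywhere,
\[
\sum_j\langle\nabla F_j,x-z_j\rangle\ge\sum_jF_j\ln F_j\ge S\ln\frac S{d+1}\ge S(\beta\Lambda-d).
\]
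Consequently,
\begin{equation}\label{int}
(\beta\Lambda-d)\int_Q\frac{dx}S\le
\sum_{i=1}^d\int_Q\frac1{S^2}\sum_j(x_i-z_{j,i})\,\partial_iF_j\,dx .
\end{equation}

\item We estimate the $i$th integral along one line in direction $i$, with parameter $s=x_i\in[0,R]$. Reflecting this coordinate, together with the $z_{j,i}$, does not change the integral. So assume $S(0)\le S(R)$. Integration by parts gives
\[
\int_0^R\frac{sS'}{S^2}\,ds\le\int_0^R\frac{ds}S .
\]

Let $S_0$ be the minimum of $S$ on the line. For $t\ge S_0$ the set $\{S\le t\}$ is an interval $[a_t,b_t]$. Either $S(b_t)=t$ or $[a_t,b_t]=[0,R]$, so $S(a_t)\le S(b_t)\le t$. We claim that
\[
\sum_j\bigl(F_j(a_t)-F_j(b_t)\bigr)_+\le\beta\tau t .
\]
If $f_j(a_t)\le f_j(b_t)+\tau$ for all $j$, the $j$th term is at most $(1-e^{-\beta\tau})F_j(a_t)$, and the claim follows. Otherwise \eqref{co} gives the same bound for the sum with $a_t$ and $b_t$ exchanged. That sum is at least as large, because $S(a_t)\le S(b_t)$.

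Using $S^{-2}=\int_S^\infty2t^{-3}dt$ and $0\le z_{j,i}\le R$, we get
\[
-\sum_jz_{j,i}\int_0^R\frac{F_j'}{S^2}\,ds
=\int_{S_0}^\infty\frac2{t^3}\sum_jz_{j,i}\bigl(F_j(a_t)-F_j(b_t)\bigr)dt
\le\frac{2R\beta\tau}{S_0}.
\]
The function $\ln S$ is $\beta L$-Lipschitz and $\beta LR\ge2$, so
\[
\int_0^R\frac{ds}S\ge\frac{1-e^{-\beta LR/2}}{\beta LS_0}\ge\frac1{2\beta LS_0}.
\]
The whole integral along the line is thus at most $(1+4\beta^2LR\tau)\int_0^Rds/S=5\int_0^Rds/S$.

\item Substituting in \eqref{int}, we obtain $\beta\Lambda-d\le5d$, that is, $\Lambda\le6d\sqrt{LR\tau}$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Theorem 2 carries over to $d>2$ by adding variables on which the function does not depend. So in every fixed dimension $d\ge2$, and for $0<\Delta<LR$, the best accuracy attainable from coordinate comparisons has order exactly $\sqrt{LR\Delta}$.
\end{remark}

\section{Conclusion}

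With a different rule for choosing the half, Nesterov's method on a square converges for all convex Lipschitz functions, in the same number of iterations as in the smooth case. It needs only comparisons along coordinate lines. For this kind of information, both the number of comparisons and the admissible error are optimal up to constant factors. We have not tried to optimize these constants or tested the method numerically.

For two blocks of variables the number of comparisons remains polynomial in the dimension and in $\log(1/\eps)$. For $d\ge3$ separate variables, Theorem 5 uses $(dLR/\eps)^{O(d)}$ comparisons and gives no efficient way of computing the answer. Whether a number of comparisons polynomial in $\log(1/\eps)$ suffices there is left open, even for $d=3$.

\end{document}
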